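# The Price of Instance Optimality in Online Labeling of an Evolving Graph

Claude

*Autonomous unpublished manuscript*

**Keywords:** graph labeling, online learning, instance optimality, Ramsey numbers

## Abstract

We study online prediction of a binary labeling of a graph whose vertices arrive, unnamed and in adversarial order, with their edges to earlier vertices. Let OPT be the mistake bound of the best algorithm that knows the labeled graph up to isomorphism. On a clique, Brautbar's *Majority* algorithm makes at most $2\,\mathrm{OPT}+1$ mistakes. We determine how far a guarantee of this kind extends. For graphs with independence number at most a fixed $\alpha$, the best possible guarantee is $\mathrm{OPT}^{\alpha}$, up to polylogarithmic factors. For $\alpha=2$ it is $\Theta(\mathrm{OPT}^2/\log \mathrm{OPT})$, and for arbitrary graphs it is $2^{\Theta(\mathrm{OPT})}$. These bounds are attained efficiently, and the lower bounds hold even for randomized algorithms that are given the graph and the vertex names. We also show that, with unrestricted computation, forbidding any fixed induced subgraph makes the guarantee at most quasi-polynomial.

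## 1. Introduction

Imagine a social network that grows by one member at a time. We see which earlier members the newcomer knows, we guess how the newcomer will vote, and we then learn the vote. A rival forecaster plays the same game with a map of the final network on which every vote is marked. The map carries no names, so the rival must still work out where on it each newcomer belongs. How well can we do in comparison with this rival?

Brautbar (2009) in effect answered this question for cliques. If the rarer label occurs $n_1$ times, his *Majority* algorithm, which follows the vote of the previously labeled neighbors, makes at most $2n_1+1$ mistakes. He proved that on a sufficiently large clique no deterministic algorithm does better, even if it is told $n_1$. The rival, who also knows which label is rarer, needs exactly $n_1$ mistakes. For other graphs Brautbar gave bounds in terms of the independence number $\alpha$, and he observed that they remain valid when the graph evolves. Those bounds make no comparison with an informed algorithm.

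We show that the clique theorem is the case $\alpha=1$ of a general law whose exponent is $\alpha$. If the rival needs at most $m$ mistakes, the best guarantee available to a single algorithm is as follows.

| Graphs | Best guarantee |
|---|---|
| Cliques (Brautbar, 2009) | $2m+1$ |
| Independence number at most 2 | $\Theta(m^2/\log m)$ |
| Independence number at most a fixed $\alpha\ge3$ | $\Omega(m^\alpha/\log^{3\alpha-2}m)$ and $O(m^\alpha)$ |
| No induced copy of a fixed graph | at most $2^{O(\log^4 m)}$ |
| All graphs | $2^{\Theta(m)}$ |

The lower bounds come from one construction. We perturb a Ramsey graph so that, in every arrival order, a learner holding the map can locate all but a few of the vertices. Every labeling of the resulting graph is then easy for the rival. Earlier work is discussed in Section 5.

## 2. The 'Splitter' algorithm

Let $G=(V,E)$ be a finite simple graph with a labeling $y:V\to\{+,-\}$. Nature presents each vertex once, in an order of its choice. The learner sees only which earlier rounds presented neighbors of the current vertex. It predicts a label and is then told the true one.

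Define $\mathrm{OPT}(G,y)$ as the minimum, over deterministic algorithms, of the maximum number of mistakes over all orders. The minimizing algorithm may depend on $(G,y)$. Complementing $G$ does not change OPT, since a learner can complement what it sees.

The *price* $P_{\mathcal C}(m)$ of a graph class $\mathcal C$ is the least mistake bound that one deterministic algorithm achieves on all $(G,y)$ with $G\in\mathcal C$ and $\mathrm{OPT}(G,y)\le m$. We write $P_\alpha$ for the price of the graphs with independence number at most $\alpha$, and $P_{\rm all}$ for the price of all graphs. Throughout, $\log$ has base two.

A *twin sequence* of length $k$ is a list of disjoint pairs $\{u_1,v_1\},\dots,\{u_k,v_k\}$ such that, for each $j$, the vertices $u_j$ and $v_j$ have different labels and the same neighbors among the vertices of the earlier pairs. For example, a clique with $k$ vertices of each label gives such a sequence.

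**Lemma 2.1** *Every twin sequence has length at most $\mathrm{OPT}(G,y)$.*

**Proof:**
In round $j$ Nature presents either $u_j$ or $v_j$. The learner's view is the same in both cases, so Nature can choose the one on which it errs. ∎

Our first algorithm stores its mistakes in a binary tree, initially empty. Each node has a slot for an *adjacent* child and a slot for a *non-adjacent* child.

> **Algorithm 1** Splitter
>
> **Input:** the newly arrived vertex $v$
>
> 1: Start at the root. At a node $u$, move to the adjacent slot if $uv\in E$ and to the non-adjacent slot otherwise. Stop at an empty slot.
>
> 2: Predict the label of the last node visited, or '+' if the tree is empty.
>
> 3: If the prediction is wrong, store $v$ in the empty slot.

**Theorem 2.2 (upper bound)** *Suppose that $G$ has independence number at most $\alpha$ and $\mathrm{OPT}(G,y)\le m$. Then Splitter makes at most*

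$$\sum_{i=1}^{\alpha}\binom{2m+1}{i}<2^{2m+1}$$

*mistakes, and tests at most $2m+1$ adjacencies per round.*

**Proof:**
Let $w_1,w_2,\dots$ be a path from the root. Consecutive nodes have different labels, because only mistakes are stored. Each $w_i$ is adjacent to all of the later nodes on the path or to none of them. Hence $\{w_1,w_2\},\{w_3,w_4\},\dots$ is a twin sequence, and the path has at most $2m+1$ nodes.

Now follow the path to a node $w$. The nodes at which it takes a non-adjacent turn, together with $w$, form an independent set. So the path takes at most $\alpha-1$ such turns. A node is determined by its sequence of turns, and the number of nodes is therefore at most

$$\sum_{i=0}^{\alpha-1}\sum_{\ell=0}^{2m}\binom{\ell}{i}=\sum_{i=1}^{\alpha}\binom{2m+1}{i}.\qquad∎$$

On a clique $\mathrm{OPT}=n_1$, and we recover the bound $2n_1+1$. We next show that neither the exponent $\alpha$ nor the exponential growth can be avoided.

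Let $r(a,b)$ be the least $n$ such that every graph on $n$ vertices has a clique of size $a$ or an independent set of size $b$. For $a\ge3$ and $b\ge2$,

$$c_a\frac{b^{a-1}}{(\log b)^{2a-4}}\le r(a,b)\le\binom{a+b-2}{a-1},\tag{1}$$

where $c_a>0$ depends only on $a$. The lower bound is Theorem 1.1 of (Bradač, 2026), and the upper bound is from (Erdős & Szekeres, 1935).

**Theorem 2.3 (lower bound)** *In each of the following cases there is a graph $G$ on $N$ vertices such that $\mathrm{OPT}(G,y)\le m$ for every labeling $y$.*

*(a) For $m\ge6$, with $N=\lfloor2^{(m-6)/8}\rfloor$.*

*(b) For fixed $\alpha\ge2$ and large $m$, with $G$ of independence number at most $\alpha$ and*

$$N=r\!\left(\alpha+1,\left\lfloor\frac{m}{8\alpha\log m+7}\right\rfloor+1\right)-1=\Omega\!\left(\frac{m^\alpha}{\log^{3\alpha-2}m}\right).$$

*Every deterministic algorithm makes $N$ mistakes on some labeling of $G$, even if it is given $G$ and the name of each presented vertex.*

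**Proof:**
For the last assertion, Nature contradicts every prediction. The work lies in constructing $G$.

An *embedding* in a graph is an injective map from a subset of its vertices into its vertex set that preserves adjacency and non-adjacency. A learner holding the map can be misled by a different embedding in each round. The next definition compresses all of these embeddings into one short object.

An *$s$-pattern* consists of a set $S$ of $s$ vertices, an ordered partition $B_1,\dots,B_k$ of $S$ into nonempty blocks, and a map $\psi:S\to V$ with no fixed point. Let $\psi_i$ be the map on $B_i\cup\dots\cup B_k$ that agrees with $\psi$ on $B_i$ and fixes the later blocks pointwise. The pattern *occurs* in a graph on $V$ if every $\psi_i$ is an embedding.

**Lemma 2.3.1** *If no $s$-pattern occurs in $G$, then $\mathrm{OPT}(G,y)<s$ for every $y$.*

**Proof:**
Consider the following algorithm, which knows $(G,y)$. Suppose its mistakes so far were on $x_1,\dots,x_{j-1}$, and $v$ arrives. It has observed the graph induced on $x_1,\dots,x_{j-1},v$. It chooses any induced copy of that graph in $G$ and predicts the label of the vertex playing the role of $v$. Such a copy exists, namely the true one.

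Suppose the algorithm makes $s$ mistakes $x_1,\dots,x_s$. The copy chosen at the $j$th mistake defines an embedding $\phi_j$ of $\{x_1,\dots,x_j\}$ with $\phi_j(x_j)\ne x_j$.

Start with $S=\{x_1,\dots,x_s\}$ and remove blocks as follows. Let $x_j$ be the latest vertex that remains. All remaining vertices lie in the domain of $\phi_j$. The next block consists of those that $\phi_j$ moves, and we set $\psi=\phi_j$ on it. This block contains $x_j$, so the process exhausts $S$.

Each $\psi_i$ is a restriction of some $\phi_j$, and is therefore an embedding. Thus an $s$-pattern occurs, a contradiction. ∎

**Lemma 2.3.2** *Let $H$ be a graph on $N$ vertices in which every $s$ vertices span at least $s(4\log N+3)$ edges. Then $H$ has a spanning subgraph $H'$ with $\mathrm{OPT}(H',y)<s$ for every $y$.*

**Proof:**
Keep each edge of $H$ independently with probability $1/2$. For a pair of vertices $f$, let $\xi_f\in\mathbb F_2$ indicate whether $f$ is an edge of $H'$. In particular, $\xi_f=0$ if $f$ is not an edge of $H$.

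Fix an $s$-pattern. We may assume that all its maps $\psi_i$ are injective, since otherwise it cannot occur. For an edge $f$ of $H$ inside $S$, let $B_i$ be the first block that $f$ meets. If the pattern occurs, then

$$\xi_f+\xi_{\psi_i(f)}=0.\tag{2}$$

The map $\psi_i$ moves an endpoint of $f$. Hence $\psi_i(f)=f$ only if $\psi$ exchanges the two endpoints, which happens for at most $s/2$ edges.

There remain $q\ge s(4\log N+5/2)$ edges $f$ whose variable $\xi_f$ has a nonzero coefficient in its own equation. A basis chosen from the equations (2) must involve all these $q$ variables, and each equation involves at most two variables. The system therefore has rank at least $q/2$. So the pattern occurs with probability at most

$$2^{-q/2}\le N^{-2s}2^{-5s/4}.$$

There are at most $N^s\cdot2^s\cdot N^s$ patterns: list $S$ block by block, mark the ends of the blocks, and list the values of $\psi$. With positive probability none occurs, and Lemma 2.3.1 applies. ∎

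We return to the theorem. For (a), apply Lemma 2.3.2 to $H=K_N$ with $s=m+1$. Its hypothesis holds because $\binom s2=sm/2\ge s(4\log N+3)$.

For (b), put $t=\lfloor m/(8\alpha\log m+7)\rfloor$. Let $H$ be a graph on $N=r(\alpha+1,t+1)-1$ vertices with clique number at most $\alpha$ and independence number at most $t$. By (1), $N$ is as large as claimed, and $N\le(t+1)^\alpha\le m^\alpha$. By Turán's theorem, every $m$ vertices of $H$ span at least

$$\frac m2\left(\frac mt-1\right)\ge m(4\alpha\log m+3)\ge m(4\log N+3)$$

edges. Apply Lemma 2.3.2 with $s=m$, and let $G$ be the complement of $H'$. An independent set of $G$ is a clique of $H$, so it has at most $\alpha$ vertices. ∎

**Corollary 2.4** *We have $P_{\rm all}(m)=2^{\Theta(m)}$, and $P_\alpha(m)=m^{\alpha+o(1)}$ for every fixed $\alpha$.*

*Majority* itself has no guarantee in terms of OPT once $\alpha=2$.

**Example 2.5** *Take a clique $A$ of $k^2$ vertices labeled '+' and a clique $B$ of $k$ vertices labeled '−'. Join each vertex of $B$ to its own $k$ vertices of $A$. If $A$ is presented first, Majority errs on all $k$ vertices of $B$. However, $\mathrm{OPT}\le2$: predict '−' exactly when at least two earlier neighbors are labeled '−'. Splitter makes at most 15 mistakes, whatever the value of $k$.*

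## 3. Refining the Bounds for Independence Number Two

For $\alpha=2$, both bounds of Section 2 can be improved until they meet.

**Theorem 3.1** *We have $P_2(m)=\Theta(m^2/\log m)$. The upper bound is attained by a polynomial-time algorithm that does not know $m$.*

**Proof of the lower bound:**
We use Theorem 4 of (Guo & Warnke, 2020), with the complete graph as host. It gives $b>0$ such that, for every sufficiently large constant $C$ and all large $N$, there is a triangle-free graph $H$ on $N$ vertices with the following property. Any two disjoint sets of size $a=\lceil C\sqrt{N\ln N}\rceil$ are joined by at least $ba^2\sqrt{(\ln N)/N}$ edges.

Every set of $s=2a$ vertices then spans at least $s(bC/2)\ln N$ edges. For large $C$, Lemma 2.3.2 applies. The complement of $H'$ has independence number at most two, and all its labelings have $\mathrm{OPT}=O(\sqrt{N\log N})$. Take $N$ to be a small constant multiple of $m^2/\log m$, and let Nature contradict every prediction. ∎

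For the upper bound we identify the labels with $\pm1$ and run the Perceptron on non-adjacencies. The algorithm keeps a counter $w_0$, initially zero, and a counter $w_u$ for each stored vertex $u$.

> **Algorithm 2** Perceptron on non-neighbors
>
> **Input:** the newly arrived vertex $v$
>
> 1: Let $S$ be the set of stored non-neighbors of $v$.
>
> 2: Predict '+' if $w_0+\sum_{u\in S}w_u\ge0$, and '−' otherwise.
>
> 3: If the prediction is wrong, add $y(v)$ to $w_0$ and to each $w_u$ with $u\in S$. Then store $v$ with $w_v=0$.

Suppose the algorithm has made $N$ mistakes, with $\mathrm{OPT}\le m$ and $m\ge1$. Let $H$ be the complement of $G$ restricted to the stored vertices, and let $e(\cdot)$ count edges of $H$. The graph $H$ is triangle-free. By Lemma 2.1, no independent set of $H$ has more than $m$ vertices of each label.

**Lemma 3.1.1** *We have $e(H)\le6mN$. If $N\ge63m$, each label occurs at least $N/3$ times in $H$.*

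**Proof:**
On a mistake, $y(v)(w_0+\sum_{u\in S}w_u)\le0$. So the sum of the squared counters grows by at most $|S|+1$, and

$$w_0^2+\sum_u w_u^2\le N+e(H).$$

Let $L_u$ be the set of $H$-neighbors of $u$ that arrived after $u$. It is independent in $H$, and its labels sum to $w_u$. Hence $|L_u|\le2m+|w_u|\le2m+(1+w_u^2)/2$. Summing over $u$ gives

$$e(H)\le2mN+N+e(H)/2,$$

so $e(H)\le6mN$. Finally, $w_0$ is the sum of all stored labels, and $|w_0|\le\sqrt{7mN}\le N/3$ when $N\ge63m$. ∎

**Lemma 3.1.2** *There is a constant $K$ such that the following holds for large $m$. Let $H$ be a labeled triangle-free graph with $N\ge Km^2/\log m$ vertices, at most $6mN$ edges, and at least $N/3$ vertices of each label. Then some independent set of $H$ has more than $m$ vertices of each label.*

**Proof:**
We use the following theorem (Ajtai et al., 1980; Shearer, 1983). For an absolute constant $c_0>0$, a triangle-free graph with $n$ vertices and average degree at most $D$, where $D\ge2$, has an independent set of size at least $c_0n(\log D)/D$.

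Put $\Delta=144m$ and delete the at most $N/12$ vertices of degree above $\Delta$. At least $N/4$ vertices of each label remain. The '+' vertices contain an independent set of size at least $c_0Km/576$. For large $K$, we may thus fix an independent set $I$ of exactly $4m$ '+' vertices.

Let $k_v$ be the number of neighbors of $v$ in $I$. Since $\sum_v k_v\le576m^2$, at most $2304m^2/\log m\le N/8$ vertices have $k_v>\frac14\log m$. So there is a set $Q$ of at least $N/8$ remaining '−' vertices with $k_v\le\frac14\log m$.

Put $p=m^{-1/4}$, and let $J$ be a uniformly random subset of $I$. Form $Z$ by keeping each $v\in Q$ that has no neighbor in $J$ independently with probability $p2^{k_v}\le1$. Each $v\in Q$ lies in $Z$ with probability exactly $p$. Two adjacent vertices of $Q$ have disjoint neighborhoods in $I$, so both lie in $Z$ with probability $p^2$. As $e(Q)\le|Q|\Delta/2$, the variable $T=|Z|-e(Z)/(p\Delta)$ satisfies

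$$\mathbb E\,T\ge p|Q|/2\ge pN/16.$$

By Chebyshev's inequality, $\Pr(|J|\le m)\le1/m$. Since $T\le N$, some outcome has both $|J|>m$ and $T\ge pN/16-N/m\ge pN/32$.

For this outcome, $|Z|\ge pN/32$ and $Z$ induces average degree at most $2p\Delta$. Hence $Z$ contains an independent set of size at least

$$c_0\frac{pN}{32}\cdot\frac{\log(2p\Delta)}{2p\Delta}\ge\frac{c_0Km}{12288}>m,$$

provided $K$ is large. Its union with $J$ is the required set. ∎

For large $m$, the two lemmas show that Algorithm 2 cannot reach $Km^2/\log m$ mistakes. This completes the proof of Theorem 3.1. ∎

## 4. Extensions

### 4.1. Hereditary classes

A graph class is *hereditary* if it is closed under taking induced subgraphs. Call a vertex set *homogeneous* if it is a clique or an independent set. Large homogeneous sets do not directly force OPT to be large, since each may carry a single label. We show that they nevertheless control the price.

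**Theorem 4.1** *There is one deterministic algorithm, not claimed to be efficient, with the following guarantees whenever $\mathrm{OPT}(G,y)\le m$ and $m\ge2$.*

*(a) If $G$ has no induced copy of a fixed graph $F$, it makes at most $2^{O(\log^4m)}$ mistakes.*

*(b) If, for a fixed $c\ge1$ and all $n$, every $n$ vertices of $G$ contain a homogeneous set of size at least $n^{1/c}$, it makes $O(m^{c^2}\log^{c^2+c+1}m)$ mistakes.*

**Proof:**
Let $x_1,x_2,\dots$ be the vertices on which the algorithm errs. We consider Boolean formulas in a vertex $x$, built from constants and three kinds of atoms:

- $x=x_i$;
- $x$ arrived after $x_i$ and is adjacent to it;
- $x$ arrived after $x_i$ and is not adjacent to it.

A formula predicts '+' when it is true. After $j-1$ mistakes, we evaluate formulas on the current vertex as though it were $x_j$. This can be done before its label is known.

The *size* of a formula is its number of occurrences of atoms and constants. Disallow double negations, and encode formulas by distinct nonempty binary strings. We can do this so that a formula of size $L$ with indices at most $N$, where $N\ge2$, has code length less than $C_0L\log N$ for a constant $C_0\ge1$.

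Give a formula of code length $\ell$ the weight $4^{-\ell}$. After $j-1$ mistakes, the algorithm follows the weighted vote of the formulas that have code length at most $2j$ and are correct on $x_1,\dots,x_{j-1}$.

Let $W_j$ be the weight of all formulas correct on $x_1,\dots,x_j$. Then $W_0\le1$ and $W_j\le W_{j-1}/2+4^{-j}$, which gives $W_j\le2^{1-j}$. Suppose the algorithm makes $N\ge2$ mistakes. Any formula correct on all of them has code length $\ell$ satisfying

$$N\le2\ell+1.\tag{3}$$

It remains to find a short such formula. From now on all indices are at most $N$. Let $X^+$ and $X^-$ be the mistakes with each label. A formula *separates $A$ from $B$* if it is true on $A$ and false on $B$.

**Lemma 4.1.1** *If $A\subseteq X^+$ and $B\subseteq X^-$ are homogeneous, a formula of size at most $4m+1$ separates $A$ from $B$.*

**Proof:**
Put $Y_0=A\cup B$. While $Y_{i-1}$ contains both labels, let $u_i$ and $v_i$ be its earliest '+' vertex and its earliest '−' vertex. Let $a_i$ be the atom saying that $x$ arrived after $u_i$ and is adjacent to it if $A$ is a clique, or non-adjacent otherwise. Define $b_i$ in the same way from $v_i$ and $B$. Let $Y_i$ consist of the vertices of $Y_{i-1}$ that satisfy both atoms.

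The pairs $\{u_i,v_i\}$ form a twin sequence, so the process stops after $k\le m$ steps. A constant $\varphi_{k+1}$ labels $Y_k$ correctly.

Every '+' vertex of $Y_{i-1}$ other than $u_i$ satisfies $a_i$, and every '−' vertex other than $v_i$ satisfies $b_i$. By downward induction,

$$\varphi_i=[x=u_i]\vee\bigl(\neg[x=v_i]\wedge a_i\wedge(\neg b_i\vee\varphi_{i+1})\bigr)$$

labels $Y_{i-1}$ correctly. Take $\varphi_1$. ∎

Let $R(t)\ge t$ be an integer such that every $R(t)$ vertices of $G$ contain a homogeneous set of size $t$. Put $\rho(L)=8R(\lceil C_0L\log N\rceil)$.

**Lemma 4.1.2** *Let $X$ and $Z$ be disjoint sets of mistakes. If every homogeneous subset of $X$ is separated from $Z$ by a formula of size at most $L$, then $X$ is separated from $Z$ by a formula of size at most $\rho(L)$.*

**Proof:**
Put $t=\lceil C_0L\log N\rceil$ and $n=R(t)$. Call a formula *useful* if it has size at most $L$ and is false on $Z$. There are at most $2^t$ useful formulas.

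Take $Y\subseteq X$ with $|Y|\ge n$, and let $\delta$ be the largest fraction of $Y$ accepted by a useful formula. A random $n$-subset of $Y$ always contains a homogeneous $t$-set, all of which is accepted by some useful formula. A union bound gives

$$1\le2^t\binom nt\delta^t\le(2en\delta/t)^t.$$

Thus $\delta\ge t/(2en)$.

Choosing greedily, we cover all but fewer than $n$ vertices of $X$ by at most $\lceil(2en/t)\ln N\rceil$ useful formulas. Cover the rest by equality atoms. The disjunction has size at most $2en+L+n\le8n$. ∎

By the two lemmas, $X^+$ is separated from every homogeneous subset of $X^-$ by a formula of size at most $\rho(4m+1)$. Negate these formulas and apply Lemma 4.1.2 again, now with $X=X^-$ and $Z=X^+$. The negation of the resulting formula is correct on all the mistakes, so (3) gives

$$N\le2C_0\,\rho(\rho(4m+1))\log N+1.\tag{4}$$

For (a), Erdős and Hajnal (1989) proved that an $n$-vertex graph with no induced $F$ has a homogeneous set of size at least $2^{c_F\sqrt{\log n}}$, where $c_F>0$. We may therefore take $R(t)=2^{O(\log^2t)}$. Then (4) yields $\log N=O((\log m+\log\log N)^4)$, and hence $\log N=O(\log^4m)$.

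For (b), take $R(t)=\lceil t^c\rceil$. Then (4) yields $N=O(m^{c^2}\log^{c^2+c+1}N)$. This implies $\log N=O(\log m)$, and the claim follows. ∎

**Corollary 4.2** *The class of all graphs has price $2^{\Theta(m)}$. Every other hereditary class has price at most $2^{O(\log^4m)}$.*

### 4.2. Graphs with few neighborhoods

Let $\pi_G(s)$ be the maximum, over sets $S$ of at most $s$ vertices, of the number of distinct neighborhoods in $S$ of vertices outside $S$. Its growth rate is a second parameter that fixes the exponent of the worst-case price.

**Theorem 4.3** *One polynomial-time algorithm makes at most $2m+\pi_G(2m)$ mistakes whenever $\mathrm{OPT}\le m$. Conversely, for every integer $d\ge2$ and $0<\varepsilon<1$, some class with $\pi_G(s)=O(s^d)$ has price at least $m^{d-\varepsilon}$ for all large $m$.*

**Proof:**
Keep two sets $M$ and $U$, initially empty. If some $u\in U$ has the same neighbors in $M$ as the new vertex $v$, predict $y(u)$; on a mistake, remove $u$ from $U$ and put both vertices in $M$. If there is no such $u$, predict '+'; on a mistake, put $v$ in $U$.

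The pairs placed in $M$ form a twin sequence, so $|M|\le2m$. The vertices of $U$ always have distinct neighborhoods in $M$, so $|U|\le\pi_G(2m)$. The number of mistakes is $|M|+|U|$.

For the converse, take a random graph $H$ on $N=\lceil m^{d-\varepsilon}\rceil$ vertices with edge probability $p=100(\log N)/m$. A set of $m$ vertices spans $\mu=50(m-1)\log N$ edges in expectation. It spans fewer than $\mu/2$ with probability at most $e^{-\mu/8}=o(N^{-m})$. For a fixed integer $t>d^2/\varepsilon$, the expected number of copies of $K_{d,t}$ is at most $N^d(Np^d)^t=o(1)$.

Hence some $H$ has no $K_{d,t}$ subgraph and satisfies the hypothesis of Lemma 2.3.2 with $s=m$. Every labeling of the resulting $H'$ has $\mathrm{OPT}<m$, while Nature can force $N$ mistakes. Any $d$ vertices have fewer than $t$ common neighbors, so

$$\pi_{H'}(s)\le\sum_{i<d}\binom si+(t-1)\binom sd=O(s^d).\qquad∎$$

In particular, the linear guarantee for cliques extends to every class with $\pi_G(s)=O(s)$. Examples are disjoint unions of cliques and unit interval graphs.

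### 4.3. Randomized algorithms

Each of our lower bounds uses a graph all of whose labelings have small OPT. On a uniformly random labeling of its $N$ vertices, any randomized algorithm makes $N/2$ mistakes in expectation, even if it is given the graph and the vertex names. The lower bounds therefore lose only a factor of two.

The rival may also be randomized. Presenting a random member of each pair of a twin sequence of length $k$ forces $k/2$ expected mistakes. Our upper bounds use OPT only through Lemma 2.1, so they remain valid when $m$ is at least twice the rival's optimal expected mistake bound.

## 5. Comparison to previous results

1. Brautbar (2009) bounds the mistakes of *Majority* by $\alpha+\min\{\mathrm{CutSize},\mathrm{FrontierSize}\}$, where the frontier is the set of endpoints of cut edges. Pelckmans and Suykens (2008) analyze a related vote among misclassified neighbors in terms of the cut. Such bounds can be arbitrarily far from OPT. On a complete bipartite graph labeled by its sides, every edge is cut and every vertex is in the frontier. Yet $\mathrm{OPT}=1$, and *Splitter* makes at most seven mistakes. Apart from Brautbar's clique theorems, we know of no earlier comparison with OPT for this problem.

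2. When the graph is known in advance, there are mistake bounds based on effective resistance (Herbster & Pontil, 2006) and on random spanning trees (Cesa-Bianchi et al., 2013). There are also algorithms that are optimal on trees up to a constant factor (Cesa-Bianchi et al., 2009; Herbster et al., 2015). Optimality there refers to the worst labeling within a cut budget, whereas OPT refers to the actual labeling. Our lower bounds apply to all these algorithms. Our upper bounds are incomparable with theirs, since knowing the vertex names can help greatly, as it does on a long path.

3. Instance optimality is due to Fagin et al. (2003). Competitors that know the input up to order or symmetry appear in (Afshani et al., 2017; Grossman et al., 2020). The closest benchmark to ours is the online chromatic number, against which Gyárfás et al. (1997) measure coloring algorithms. Boyar and Kudahl (2015) study its analogues for other graph problems. These works do not treat label prediction.

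4. The tree in *Splitter* is the classical tree from the proof of Ramsey's theorem (Erdős & Szekeres, 1935), and the count in Lemma 2.3.2 is modeled on the proof that random graphs are asymmetric (Erdős & Rényi, 1963). The vote in Theorem 4.1 follows Littlestone and Warmuth (1994), and the pairing in Theorem 4.3 follows Boyer and Moore (1991). The Ramsey graphs of Bradač (2026) and Guo and Warnke (2020) are used as black boxes, and any sharper logarithmic factor in the lower bound of (1) carries over to Theorem 2.3. We have not determined the logarithmic factor in $P_\alpha$ for $\alpha\ge3$, the base of the exponential in $P_{\rm all}$, or whether the exponents in Theorem 4.1 are best possible.
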